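# Robust Maintenance of Kernel Density Estimation Data Structures: The Dimension Factor Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a kernel $f$ and points $x_1,\dots,x_n\in\mathbb R^d$, a kernel density estimation (KDE) data structure approximates $\frac1n\sum_i f(x_i,q)$ for a query $q$. Liang, Song, Xu, Yin and Zhuo make such a structure robust to adaptive queries by keeping about $d$ independent copies, enough to be correct on a whole net. An adversary with polynomially many queries visits a negligible part of that net, so one may hope to pay less. We show that this is impossible in general. For the Epanechnikov kernel and for a Lipschitz top-hat kernel, at relative error $1/\mathrm{polylog}(d)$ and a suitable density threshold, $\widetilde O(d)$ bits suffice for oblivious queries, while $T$ adaptive queries take $\widetilde\Theta(d\cdot\min\{n,\sqrt T,d\})$ bits. The lower bound is unconditional, uses no updates, and applies to arbitrary data structures. It also holds for approximate ball and halfspace range counting.

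## 1 Introduction

Kernel density estimation is a basic primitive in statistics and machine learning. For a kernel $f$ and a dataset $X=\{x_1,\dots,x_n\}$, the task is to approximate
$$f^*(q):=\frac1n\sum_{i=1}^n f(x_i,q).$$
Small KDE data structures are randomized, and their standard guarantees assume that queries do not depend on earlier answers.

Liang, Song, Xu, Yin and Zhuo [LSX+22] remove this assumption for radial, decreasing, $\mathcal L$-Lipschitz kernels. To get relative error $\epsilon$ at density at least $\tau$, they round the query to a net and take the median of $O(d\log(\mathcal L/\epsilon\tau))$ independent structures. When there are only $T$ queries, differential privacy gives an alternative with $\widetilde O(\sqrt T)$ copies [HKM+20, CSW+23].

However, both methods are generic, and neither is obviously optimal. A data structure could store something other than independent copies, and it could learn from the queries it receives. For the second frequency moment, a specialized algorithm does reduce the cost of robustness to polylogarithmic factors [GLW+26].

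In this paper we prove that, for the kernel class of [LSX+22], the better of the two generic methods is optimal in space up to logarithmic factors. In particular, fewer than $d^2$ queries already force the full factor $d$.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The standard Gaussian measure on $\mathbb R^D$ is $\gamma_D$, and $G$ is a standard normal variable with density $\varphi$. Mutual information $I(\cdot\,;\cdot)$ is in bits. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors.

### 1.1 Related Work

**Space for Kernel Density Estimation.** Lower bounds are known for coresets [PT20], and for streaming KDE by reduction from indexing [CFI+26]. The former restrict the form of the summary. The latter use oblivious queries, and in our regime no such argument can give more than $\widetilde O(d)$ (Theorem 1.4).

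**Lower Bounds for Adaptive Queries.** The attacks in [HW13, CS26] apply to linear sketches. For unrestricted algorithms, the closest results are the following two.

- Kaplan, Mansour, Nissim and Stemmer [KMNS21] show unconditionally that a square-root overhead can be necessary. Their problem is built around a pseudorandom generator, and each query is a block of the stream too long to fit in memory.
- Dinur, Stemmer, Woodruff and Zhou [DSWZ23] show that $T$ general statistical queries require the space of $\Omega(\sqrt T)$ data points. They assume one-way functions and an efficient mechanism.

Both encrypt a fingerprinting attack, following [HU14, SU15], and we use the same plan. In KDE, however, the query is only a point, the structure sees all of it at once, and the kernel itself must do the decryption.

**Learning with Bounded Memory.** Raz [Raz16] proved that learning parities needs quadratic memory or exponentially many samples, and derived an encryption scheme. Garg, Raz and Tal [GRT18] generalized the lower bound. Pensia, Gupta, Verchand, Sharan and Vedantam [PGV+26] extended it to the hidden-direction distributions of [DKS17].

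Our Lemma 3.2 follows the proof scheme of [GRT18, PGV+26], which discards the peaks of the posterior and tracks a high moment. The hidden-direction theorem of [PGV+26] assumes a fixed initial state and exactly matching moments. We have neither, so we give a full proof. Our periodic distribution is a relative of continuous LWE [BRST21].

### 1.2 Problem Formulation

**Definition 1.1 (Robust dynamic KDE).** A data structure supports Initialize$(X)$ for $X\in\mathbb B^n$, Update$(z,i)$, which replaces $x_i$ by $z\in\mathbb B$, and Query$(q)$ for $q\in\mathbb B$.

- An answer $a$ is *correct* if $f^*(q)<\tau$ or $|a-f^*(q)|\le\epsilon f^*(q)$.
- The structure *uses $S$ bits* if its state between operations lies in $\{0,1\}^S$. During any operation it may compute without limit and rewrite its state. A clock and a private read-only random string are free.
- The structure is *$(\epsilon,\tau,T)$-robust* if, for every dataset, every fixed schedule of updates and every adversary asking $T$ queries, all answers are correct with probability at least $0.9$. The adversary knows the data and sees the answers. It sees neither the state nor the random string.

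Queries are *oblivious* if they are fixed in advance.

**Definition 1.2 (Kernels).** A kernel with values in $[0,1]$ is *flat* if it equals $1$ when $\|x-q\|^2\le1-1/d$ and $0$ when $\|x-q\|^2\ge1+1/d$. The top-hat kernel $\mathbf 1[\|x-q\|\le1]$ is flat. So is the *trapezoid* kernel
$$\min\Big\{1,\ \big(\tfrac12+\tfrac d2(1-\|x-q\|^2)\big)_+\Big\}.$$
The *Epanechnikov* kernel is $(1-\|x-q\|^2)_+$.

The trapezoid and Epanechnikov kernels are radial, non-increasing and $2d$-Lipschitz, so the net argument of [LSX+22] applies to them.

### 1.3 Our Result

**Theorem 1.3 (Main result).** There are absolute constants $c,C>0$ such that the following holds for $d\ge C$. Suppose that either

- **(a)** $f$ is flat, $0<\epsilon\le c$, $\tau=c\,d^{-C\epsilon^2}$, and $\min\{n,\sqrt T\}\ge\tau^{-1}\ln d$; or
- **(b)** $f$ is the Epanechnikov kernel, $\epsilon=c/\ln d$, $\tau=c/\sqrt d$, and $\min\{n,\sqrt T\}\ge C\ln^2d$.

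Then every $(\epsilon,\tau,T)$-robust data structure uses at least
$$c\cdot d\cdot\min\{n,\ \sqrt T,\ d/\ln d\}$$
bits, even if there are no updates.

In case (a), taking $\epsilon=c/\sqrt{\ln d}$ makes $\tau$ an absolute constant. The bound is then tight.

**Theorem 1.4 (The space cost of robustness).** Let $d$ be large, $n,T\le\mathrm{poly}(d)$, and $\min\{n,\sqrt T\}\ge\ln^3d$. Consider case (a) with the trapezoid kernel and $\epsilon=c/\sqrt{\ln d}$, or case (b).

- For $T$ oblivious queries, $\widetilde O(d)$ bits suffice.
- For $T$ adaptive queries, the optimal space is $\widetilde\Theta(d\cdot\min\{n,\sqrt T,d\})$ bits.

For constant $\epsilon$, the trapezoid kernel gives a gap between $d^{1+O(\epsilon^2)}$ bits and $\Omega(d^2/\log d)$ bits. The top-hat case of Theorem 1.3 is approximate ball range counting, and Remark 4.4 covers halfspaces.

### 1.4 Technical Overview

**Hidden Signs.** The dataset consists of $k$ random orthogonal directions, which we call keys. A query is a rescaled Gaussian vector whose density along each active key is multiplied by $1\pm\frac12\sin(\omega u)$. Smooth functions barely notice this oscillation. The edge of the kernel does notice it, so a correct answer reveals the bias of the signs.

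**Keys Cannot Be Learned.** The queries carry enough information to recover the keys. We show that a structure with $o(d^2/\log d)$ bits cannot use it. If the structure starts with little information about a key, it cannot tell whether that key affects the queries at all. This memory threshold is where the lower bound meets the net argument.

**Most Keys Are Not Stored.** A small state may determine each key given all the others, for instance by storing their sum. We therefore activate only a random subset of random size. By the chain rule, the state has $O(S/k)$ bits of information about a typical active key, given the other active keys.

**Tracing.** The adversary scores each key by the correlation of its signs with the answers, and retires keys whose score is high. Keys that are not stored are rarely retired, so the signal persists. Correct answers then raise the total score at a constant rate. The total is capped at $O(k^2)$, so errors must occur within $O(k^2)$ queries.

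**Roadmap.** Section 2 fixes tools and parameters, and Section 3 states the technical claims. Section 4 presents the adversary and proves Theorem 1.3. Section 5 gives matching data structures and proves Theorem 1.4. Section 6 concludes. The lemmas are proved in the appendix.

## 2 Preliminary

We use two known results.

**Lemma 2.1 (Sharp Hausdorff–Young inequality [Bec75]).** Let $r\ge2$ and $r'=r/(r-1)$. Let $\Psi$ be a bounded probability density on $\mathbb R^D$, and put $\widehat\Psi(y)=\int\Psi(w)e^{\mathrm i\langle w,y\rangle}dw$. Then
$$(2\pi)^{-D}\int|\widehat\Psi|^r\le\big((r')^{r-1}/r\big)^{D/2}\|\Psi\|_{r'}^r\le(e/r)^{D/2}\|\Psi\|_\infty .$$

The second inequality uses $(r')^{r-1}\le e$ and $\int\Psi=1$.

**Lemma 2.2 (Private median [HKM+20]; see [CSW+23, Theorem 1.2]).** Suppose a randomized structure has outputs in a fixed set of $N$ reals. Suppose that on each fixed query its output lies, with probability $0.9$, in an interval determined by that query. Then $\sqrt T\,\mathrm{polylog}(NT)$ independent copies suffice to answer $T$ adaptive queries within their intervals, with probability $0.9$.

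In Sections 2–4 we assume the hypotheses of Theorem 1.3, with $c$ small enough and $C$ large enough. We do not optimize constants.

**Definition 2.3 (Parameters).** Let $k$ be the largest even integer not exceeding $\min\{n,\sqrt T/100,d/\ln d\}$. Put
$$T_0=(100k)^2\le\min\{T,d^2\},\qquad\omega=500\sqrt{\ln d}.$$

- In case (a), let $\theta$ be the least number with $\theta\ge\max\{1,640\epsilon\omega\}$ and $\cos\omega\theta=1$. Let $\psi(u)=\mathbf 1[u\ge\theta]$.
- In case (b), let $\theta$ be the least number with $\theta\ge1$ and $\sin\omega\theta=-1$. Let $\psi(u)=(u-\theta)_+$.

In both cases, put
$$\mu=\mathbb E\,\psi(G),\qquad\kappa=\tfrac12\mathbb E[\psi(G)\sin\omega G],\qquad\Delta=\kappa/(40\mu).$$

**Definition 2.4 (Query map).** Call $g\in\mathbb R^d$ *regular* if $4\theta\le\|g\|\le2\sqrt d$. For regular $g$, let $s(g)$ be the positive root of $s^2\|g\|^2-s\theta=3/4$, and put $q(g)=s(g)g$. Otherwise put $s(g)=1$ and $q(g)=0$. Let $\lambda(g)=1$ in case (a) and $\lambda(g)=s(g)$ in case (b).

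## 3 Technical Claims

Let $d/2\le D\le d$, and let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^D$. Our first claim is that the oscillation cancels when it is averaged over any well-spread distribution of directions.

**Lemma 3.1 (Cancellation).** Let $h\le4^D$ be a probability density with respect to $\nu$, and let $r=D/(3\ln d)$. Then $\Phi(z)=\int e^{\mathrm i\omega\langle v,z\rangle}h(v)\,d\nu(v)$ satisfies $\|\Phi\|_{L^r(\gamma_D)}\le d^{-3}$.

From this we deduce that small memory cannot detect a hidden direction, even with some advice about it. Let $P_v$ have density $1+\frac12\sin(\omega\langle v,z\rangle)$ with respect to $\gamma_D$.

**Lemma 3.2 (Hidden direction with advice).** Let $\mathcal M$ be a set with $\log_2|\mathcal M|\le D^2/(12\ln d)$. Let $v\sim\nu$, and let $M_0\in\mathcal M$ be jointly distributed with $v$. For $t\le T_0$, let $M_t=\Gamma_t(M_{t-1},Z_t)\in\mathcal M$, where the maps $\Gamma_t$ may use fresh randomness. Given $(v,M_0)$, the $Z_t$ are i.i.d., from $P_v$ in the *real* experiment and from $\gamma_D$ in the *null* experiment. Then the two laws of $M_{T_0}$ have total variation distance at most
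$$\frac{2(I(v;M_0)+1)}{D}+\frac2d .$$

Finally, we record that the kernel responds to the oscillation.

**Lemma 3.3 (Signal at the edge of the kernel).**

1. We have $4\epsilon\le\Delta\le1/80$, $\ \mathbb E\,\psi(G)^2\le60\mu$, $\ \Delta\mu\ge d^{-1/4}$, and $k\Delta^2\mu\ge3\cdot10^5$.
2. For regular $g$, we have $\|q(g)\|\le1$, $\ s(g)\ge1/(3\sqrt d)$, and $\lambda(g)\mu\ge4\tau$. Moreover, every unit vector $v$ satisfies
$$\|v/2-q(g)\|^2=1-s(g)\,(\langle v,g\rangle-\theta).$$

## 4 Our Adversary

In this section we fix the random string of the data structure, which makes it deterministic. The adversary does not depend on that string.

### 4.1 Initialize Part of Adversary

1. Draw a uniformly random orthonormal system $v_1,\dots,v_k$ in $\mathbb R^d$.
2. Initialize the structure on $n$ points, with each $v_i/2$ repeated $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times in a fixed pattern.
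3. Independently, draw $j$ uniformly from $\{k/2+1,\dots,k\}$, and a uniform subset $J\subseteq[k]$ of size $j$.
4. Set the active set $A=J$, and set the scores $\sigma_i=0$ for $i\in J$.

The adversary then runs the next two parts in each of $T_0$ rounds.

### 4.2 Query Part of Adversary

1. Draw $p$ uniformly from $[-1,1]$. Given $p$, draw independent signs $\xi_0$ and $(\xi_i)_{i\in A}$ in $\{\pm1\}$, each of mean $p$.
2. Draw $g$ with density $\prod_{i\in A}\big(1+\frac{\xi_i}2\sin(\omega\langle v_i,g\rangle)\big)$ with respect to $\gamma_d$.
3. Ask $q(g)$ and receive $a$. Set $b=1$ if $a>\lambda(g)\mu$, and $b=-1$ otherwise.

Step 2 defines a probability distribution because the keys are orthonormal and the sine is odd.

**Lemma 4.1 (Correct answers reveal the bias).** Condition on the keys, the history and $p$. Suppose $|A|\ge k/4$ and $|p|\ge1/5$. With probability at least $0.98$, the vector $g$ is such that every correct answer gives $b=\mathrm{sign}(p)$.

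### 4.3 Scoring Part of Adversary

1. For each $i\in A$, add $b(\xi_i-\xi_0)$ to $\sigma_i$.
2. Remove from $A$ every $i$ with $\sigma_i\ge2000k$. Such a key is *retired*, and its score stays frozen.

The next statement is a form of the fingerprinting lemma [SU15, BSU17].

**Lemma 4.2 (Growth of the total score).** In each round, the expected increase of $\sum_i\sigma_i$ is at least
$$0.92-4\Pr\big[|p|\ge\tfrac15,\ b\ne\mathrm{sign}(p)\big].$$

The space bound enters only through the following lemma.

**Lemma 4.3 (Few keys retire).** If $S\le kd/1000$, then with probability at least $0.96$ we have $|A|\ge k/4$ in every round.

### 4.4 Proof of Theorem 1.3

Suppose $S\le kd/1000$, and let $N_{\rm err}$ be the number of incorrect answers. No score ever exceeds $2000k+2$. Hence
$$0.21\,T_0\ \ge\ \mathbb E\sum_{i\in J}\sigma_i\ \ge\ \big(0.92-4(0.02+0.04)\big)T_0-4\,\mathbb EN_{\rm err},$$
where the first step uses $T_0=10^4k^2$, and the second combines Lemmas 4.1, 4.2 and 4.3. It follows that $\mathbb EN_{\rm err}>T_0/9$.

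This holds for every random string, and therefore on average. A robust structure has $\mathbb EN_{\rm err}\le T_0/10$, so it must have $S>kd/1000$. Since $k\ge\frac1{200}\min\{n,\sqrt T,d/\ln d\}$, the theorem follows. ∎

**Remark 4.4 (Halfspaces).** For regular $g$, Lemma 3.3 shows that the unit ball around $q(g)$ contains the same data points as the halfspace $\{x:\langle x,g\rangle\ge\theta/2\}$. The adversary may ask for this halfspace instead. So case (a) also holds for approximate halfspace range counting.

## 5 Matching Data Structures

**Starting point.** We begin with one fixed query.

**Lemma 5.1 (Constant success probability).** Let $\eta\in(0,1)$ with $n,1/\eta\le\mathrm{poly}(d)$. There is a structure supporting updates that answers each fixed query with additive error $\eta$, with probability $0.9$. It uses $\widetilde O(d/\eta^2)$ bits for the trapezoid kernel and $\widetilde O(1/\eta^2)$ bits for the Epanechnikov kernel.

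**From one query to many (proof of Theorem 1.4).** The lower bound is Theorem 1.3. For the upper bounds, take $\eta=\epsilon\tau/2$, so that one copy from Lemma 5.1 has $\widetilde O(d)$ bits in both cases. It suffices to achieve additive error $2\eta$. Since the updates are fixed, the $t$-th query concerns a fixed dataset.

- *Oblivious queries.* Take the median of $O(\log T)$ copies.
- *Space $\widetilde O(nd)$.* Store every point to within distance $\eta/(2d)$.
- *Space $\widetilde O(d\sqrt T)$.* Round the outputs to multiples of $\eta$ in $[0,1]$. Apply Lemma 2.2, regarding the pair $(t,q)$ as the query.
- *Space $\widetilde O(d^2)$.* As in [LSX+22], take an $\eta/(2d)$-net of $\mathbb B$ of size at most $(6d/\eta)^d$. With probability $0.9$, the median of $O(d\log(d/\eta)+\log T)$ copies has error at most $\eta$ at every net point and every query time. Answer at the nearest net point, which adds error at most $\eta$. ∎

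## 6 Conclusion

For the kernel class of [LSX+22], the factor $d$ in space can be replaced by $\min\{\sqrt T,d\}$, and in general by nothing smaller, up to logarithms. On our examples, surviving $d^2$ adaptive queries costs about as much as being correct everywhere.

The result concerns space, not time, and it does not cover the Gaussian kernel. For bounded positive definite kernels, a sample of $O(1/(\epsilon\tau)^2)$ points is already accurate on all queries (see [PT20]). We also leave open the case in which $\epsilon$ and $\tau$ are both constant.

# Appendix

**Roadmap.** Appendices A, B and C prove the lemmas of Sections 3, 4 and 5, respectively.

## A Technical Claims

### A.1 Cancellation: proof of Lemma 3.1

We first bound the measure of a small cap. Fix $w\in\mathbb R^D$, and let $E$ be the set of unit vectors within distance $0.01$ of $w$. The set $\{tv:v\in E,\ 1\le t\le1.01\}$ lies in a ball of radius $0.02$. Comparing volumes gives $\nu(E)(1.01^D-1)\le50^{-D}$, so $\nu(E)\le50^{-D}$.

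Put $\rho^2=1/(r\omega^2)$, and note that $1/\rho^2\ge8\cdot10^4D$. Let $\Psi$ be the density of $v+\rho Z$, where $v\sim h\,d\nu$ and $Z\sim\gamma_D$ are independent. Then $\widehat\Psi(\omega z)=\Phi(z)e^{-\|z\|^2/(2r)}$, and so
$$\begin{aligned}
\int|\Phi|^rd\gamma_D&=(2\pi)^{-D/2}\omega^{-D}\int|\widehat\Psi|^r\\
&\le(2\pi e\rho^2)^{D/2}\|\Psi\|_\infty\\
&=e^{D/2}\sup_w\int e^{-\|w-v\|^2/(2\rho^2)}h(v)\,d\nu(v)\\
&\le e^{D/2}4^D\big(50^{-D}+e^{-4D}\big)\le2e^{-2D}\le e^{-D},
\end{aligned}$$
where the second step is Lemma 2.1, the third writes out $\Psi$, and the fourth splits the integral into $E$ and its complement. Taking $r$-th roots gives $e^{-D/r}=d^{-3}$. ∎

### A.2 Hidden direction with advice: proof of Lemma 3.2

Put $K=2^D$, $\beta=d^{-3}$ and $r=D/(3\ln d)$. Then $|\mathcal M|\le K^{r/4}$.

**Part 1. A censored experiment.** We define a third experiment with variables $\tilde v_t\in\{v,\bot\}$. We say that the direction is *erased* when it changes from $v$ to $\bot$, and we set $P_\bot=\gamma_D$.

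Let $h_{0,m}$ be the $\nu$-density of $v$ given $M_0=m$. Set $\tilde v_0=\bot$ if $h_{0,M_0}(v)>\sqrt K$, and $\tilde v_0=v$ otherwise.

For $t\ge1$, draw $Z_t\sim P_{\tilde v_{t-1}}$ and set $M_t=\Gamma_t(M_{t-1},Z_t)$. Let $h_{t,m}$ be the $\nu$-density of the sub-probability measure $\Pr[\tilde v_{t-1}\in\cdot\mid M_t=m]$ on the sphere. It exists for every $m$ of positive probability, because $\tilde v_{t-1}\in\{v,\bot\}$. Put $B_{t,m}=\{h_{t,m}>K\}$. Set $\tilde v_t=\bot$ if $\tilde v_{t-1}\in B_{t,M_t}$, and $\tilde v_t=\tilde v_{t-1}$ otherwise.

By construction, $\nu(B_{t,m})\le1/K$, and the density of $\tilde v_t$ given $M_t$ is at most $K$. Parts 2 and 3 take place in this experiment.

**Part 2. A fixed small set stays unlikely.** Fix a subset $B$ of the sphere with $\nu(B)\le1/K$. Define
$$\alpha_t(B)=\Pr[\tilde v_t\in B\mid M_t],\qquad\alpha_t^-(B)=\Pr[\tilde v_{t-1}\in B\mid M_t].$$
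Then $\alpha_t(B)\le\alpha_t^-(B)$ and $\alpha_0(B)\le K^{-1/2}$.

Condition on $M_{t-1}=m$, and let $h\le K$ be the density of $\tilde v_{t-1}$. For a subset $E$ of the sphere, put
$$a_E=\int_Eh\,d\nu,\qquad F_E(z)=\frac12\int_E\sin(\omega\langle v,z\rangle)h(v)\,d\nu(v).$$
We claim that
$$\|F_E\|_{L^r(\gamma_D)}\le\beta a_E+1/K.\tag{1}$$
If $a_E\ge1/K$, apply Lemma 3.1 to $h\mathbf 1_E/a_E\le K^2$. Otherwise $|F_E|\le1/K$ pointwise.

Write $F$ for $F_E$ when $E$ is the whole sphere. Given $m$, the sample $Z_t$ has $\gamma_D$-density $1+F\ge1/2$. Bayes' rule gives
$$\Pr[\tilde v_{t-1}\in B\mid m,Z_t]=\frac{a_B+F_B(Z_t)}{1+F(Z_t)}=a_B+\frac{F_B(Z_t)-a_BF(Z_t)}{1+F(Z_t)}.$$
By (1), the conditional $L^r$ norm of the last fraction is at most
$$2\|F_B-a_BF\|_{L^r(\gamma_D)}\le4\beta a_B+4/K.$$

The state $M_t$ is computed from $(M_{t-1},Z_t)$ and independent randomness, and conditional expectation contracts $L^r$. Taking the $L^r$ norm over $m$ as well, we get
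$$\|\alpha_t^-(B)\|_r\le(1+4\beta)\|\alpha_{t-1}(B)\|_r+4/K.$$
Since $T_0\le d^2$, induction gives
$$\|\alpha_t^-(B)\|_r\le e^{4\beta T_0}\big(K^{-1/2}+4T_0/K\big)\le4K^{-1/2}.\tag{2}$$

**Part 3. Erasures are rare.** The probability of an erasure at time $t\ge1$ is
$$\mathbb E\,\alpha_t^-(B_{t,M_t})\le\Big(\sum_m\mathbb E\,\alpha_t^-(B_{t,m})^r\Big)^{1/r}\le|\mathcal M|^{1/r}\cdot4K^{-1/2}\le4K^{-1/4},$$
where the first step uses Jensen's inequality and bounds one term by the whole sum, and the second applies (2) to each deterministic set $B_{t,m}$.

For time $0$, put $\ell=\log_2h_{0,M_0}(v)$. Then $\mathbb E\ell=I(v;M_0)$. Also $\mathbb E(-\ell)_+\le1$, because $y\log_2(1/y)\le1$ on $(0,1]$. Markov's inequality for $\ell_+$ gives
$$\Pr[\ell>D/2]\le2(I(v;M_0)+1)/D.$$

**Part 4. Comparing the experiments.** The real and censored experiments can be coupled to agree until an erasure. Their distance is therefore at most $2(I(v;M_0)+1)/D+4T_0K^{-1/4}$.

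In the censored experiment, (1) shows that $(M_{t-1},Z_t)$ is within distance $\beta+1/K$ of a pair in which $Z_t\sim\gamma_D$ is independent of $M_{t-1}$. The censored and null experiments start from the same law of $M_0$. By induction, their final states are within distance $T_0(\beta+1/K)$.

Finally, $T_0(4K^{-1/4}+\beta+1/K)\le2/d$ for large $d$. ∎

### A.3 Signal at the edge of the kernel: proof of Lemma 3.3

Since $\psi\ge0$, we have $\kappa\le\mu/2$ and hence $\Delta\le1/80$.

**Case (a).** Here $1\le\theta\le2+640\epsilon\omega\le\omega/2$. Integrating by parts twice,
$$2\kappa=\frac{\varphi(\theta)}\omega-\frac1{\omega^2}\int_\theta^\infty\varphi''(u)\sin(\omega u)\,du\ \ge\ \frac{\varphi(\theta)}\omega\Big(1-\frac\theta\omega\Big)\ \ge\ \frac{\theta\mu}{2\omega},$$
where the second step uses $\int_\theta^\infty|\varphi''|=\theta\varphi(\theta)$, and the third uses $\mu\le\varphi(\theta)/\theta$. Thus $\Delta\ge\theta/(160\omega)\ge\max\{4\epsilon,1/(160\omega)\}$.

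Next, $\mathbb E\psi(G)^2=\mu\ge\varphi(\theta+1)\ge e^{-10}d^{-C_1\epsilon^2}$, where $C_1=320000^2$. Take $C\ge C_1$, and take $c$ small enough that $C_1c^2\le1/8$ and $\mu\ge4\tau$. Then $\Delta\mu\ge d^{-1/4}$ for large $d$. Moreover, $1/(\Delta^2\mu)=O(d^{C_1\epsilon^2}\ln d)$. This is both $O(c\,\tau^{-1}\ln d)$ and $o(d/\ln d)$, which gives the bound on $k$.

**Case (b).** Here $\theta\in[1,2]$, so $0.0084\le\mu\le\varphi(\theta)$ and $\mathbb E\psi(G)^2\le1/2\le60\mu$. Put $\chi(u)=(u-\theta)\varphi(u)$. Three integrations by parts, with $\sin\omega\theta=-1$, give
$$2\kappa=\frac{\varphi(\theta)}{\omega^2}-\frac1{\omega^3}\int_\theta^\infty\chi'''(u)\cos(\omega u)\,du\ \ge\ \frac{\varphi(\theta)}{2\omega^2}$$
for large $d$. Hence $\Delta\ge1/(160\omega^2)\ge4\epsilon$. It follows that $\Delta\mu\ge d^{-1/4}$ and $1/(\Delta^2\mu)=O(\ln^2d)$, which gives the bound on $k$.

**The query map.** The number $y=\|q(g)\|$ is the positive root of $y^2-y\theta/\|g\|=3/4$. Since $\theta/\|g\|\le1/4$, we have $\sqrt3/2\le y\le1$. Hence $s(g)=y/\|g\|\ge1/(3\sqrt d)$. Together with the bounds on $\mu$, this gives $\lambda(g)\mu\ge4\tau$ in both cases. Lastly,
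$$\|v/2-sg\|^2=\tfrac14-s\langle v,g\rangle+\tfrac34+s\theta,$$
which is the stated identity. ∎

## B Our Adversary

### B.1 Correct answers reveal the bias: proof of Lemma 4.1

Let $w_i\in[\frac1{2k},\frac2k]$ be the fraction of the dataset equal to $v_i/2$. Put $u_i=\langle v_i,g\rangle$ and $Y=\sum_{i\in[k]}w_i\psi(u_i)$.

After averaging over the signs, the $u_i$ are independent. They have density $(1+\frac p2\sin\omega u)\varphi(u)$ for $i\in A$, and density $\varphi$ otherwise. So $\mathbb EY=\mu+p\kappa\sum_{i\in A}w_i$. Since $\sum_{i\in A}w_i\ge1/8$, Lemma 3.3 gives
$$\mathrm{sign}(p)(\mathbb EY-\mu)\ge\Delta\mu,\qquad\mathbb EY\ge\mu/2,\qquad\mathrm{Var}\,Y\le180\mu/k.$$

We exclude three events.

- **$|Y-\mathbb EY|>\Delta\mu/4$.** By Chebyshev's inequality, this has probability at most $2880/(k\Delta^2\mu)\le0.01$.
- **$g$ is not regular.** The variable $\|g\|^2$ is the sum of a $\chi^2_{d-|A|}$ variable and a nonnegative variable of mean $O(k)=o(d)$. Since $\theta=O(\sqrt{\ln d})$, this event has probability $o(1)$.
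- **$g$ is regular, but $y:=f^*(q(g))/\lambda(g)$ differs from $Y$ by more than $\Delta\mu/4$.** In case (b), $y=Y$ by Lemma 3.3. In case (a), the same lemma gives $|y-Y|\le\sum_iw_i\mathbf 1[|u_i-\theta|\le3/\sqrt d]$, which has mean at most $4/\sqrt d$. The probability is therefore at most $16/(\sqrt d\,\Delta\mu)=o(1)$.

Outside these events, $\mathrm{sign}(p)(y-\mu)\ge\Delta\mu/2$ and $f^*(q(g))\ge\lambda(g)\mu/4\ge\tau$. Let $a$ be a correct answer. If $p>0$, then
$$a/\lambda(g)\ge(1-\Delta/4)(1+\Delta/2)\mu>\mu.$$
If $p<0$, then $a/\lambda(g)\le(1+\Delta/4)(1-\Delta/2)\mu<\mu$. ∎

### B.2 Growth of the total score: proof of Lemma 4.2

Condition on the keys and the history. The bias $p$ affects $b$ only through $\xi=(\xi_i)_{i\in A}$. Hence
$$H(p):=\mathbb E[b\mid p]=\sum_\xi\mathbb E[b\mid\xi]\prod_{i\in A}\frac{1+p\xi_i}2 .$$
We have $(1-p^2)\xi_i=(\xi_i-p)(1+p\xi_i)$, and $\xi_0$ is independent of $b$ given $p$. Therefore
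$$\mathbb E\Big[b\sum_{i\in A}(\xi_i-\xi_0)\ \Big|\ p\Big]=(1-p^2)H'(p).$$
Averaging over $p$ and integrating by parts, the expected increase is
$$\int_{-1}^1pH(p)\,dp=2\,\mathbb E[pb]=1-4\,\mathbb E\big[|p|\,\mathbf 1[b\ne\mathrm{sign}(p)]\big].$$
The values $|p|<1/5$ contribute at most $0.02$ to the last expectation. Averaging over the keys and the history proves the lemma. ∎

### B.3 Few keys retire: proof of Lemma 4.3

Let $W$ be the state of the data structure after Initialize, and let $i$ be uniform in $J$. The pair $(J,i)$ is independent of the keys and of $W$.

**Part 1. Information about one key.** Let $\Theta_j\in[0,S]$ be the average of $I(W;v_{J'})$ over subsets $J'\subseteq[k]$ of size $j$. Given $|J|=j$, the set $J\setminus\{i\}$ is a uniform subset of size $j-1$. By the chain rule,
$$\mathbb E_{J,i}\,I(W;v_i\mid v_{J\setminus\{i\}})=\frac2k\sum_{j=k/2+1}^k(\Theta_j-\Theta_{j-1})\le\frac{2S}k.\tag{3}$$

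**Part 2. Simulation.** Condition on $J$, $i$ and $v_{J\setminus\{i\}}$. Let $U$ be the orthogonal complement of these conditioned keys. Its dimension is $D=d-|J|+1\ge d/2$, and $v_i$ is uniform on its unit sphere.

Let $M_t$ consist of the state of the structure and all scores after round $t$. The scores determine $A$, and they are integers in $[-2T_0,2T_0]$. The number of bits in $M_t$ is therefore at most
$$S+k\log_2(4T_0+1)\le\frac{d^2}{1000\ln d}+O(d)\le\frac{D^2}{12\ln d}.$$

Given $M_{t-1}$ and a sample $Z_t\in U$, define $\Gamma_t$ as follows.

1. Draw $p$ and the signs as the adversary does.
2. For $l\in J\setminus\{i\}$, draw $u_l$ with density $(1+\frac{\xi_l}2\sin\omega u)\varphi(u)$ if $l\in A$, and with density $\varphi$ otherwise.
3. If $i\in A$, put $z=\xi_iZ_t$. Otherwise let $z$ be a fresh standard Gaussian in $U$.
4. Put $g=z+\sum_lu_lv_l$, run the query $q(g)$, and update the scores.

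This map uses neither $v_i$ nor the keys outside $J$. If $Z_t\sim P_{v_i}$, then $\xi_iZ_t$ has density $1+\frac{\xi_i}2\sin(\omega\langle v_i,z\rangle)$ with respect to the Gaussian measure on $U$. So the real experiment of Lemma 3.2 is exactly the attack.

**Part 3. The null experiment.** Here $\xi_iZ_t$ is a standard Gaussian independent of $\xi_i$. Given $p$ and the past, $(\xi_i,\xi_0)$ is thus independent of $b$. Hence $\sigma_i$ is a martingale whose increments have second moment at most $2$. Key $i$ retires exactly when its final score is at least $2000k$. By Chebyshev's inequality, this has probability at most $2T_0/(2000k)^2=0.005$.

**Putting the parts together.** Apply Lemma 3.2, average over the conditioning, and use (3). In the real attack,
$$\Pr[i\text{ retires}]\le0.005+\frac4d\Big(\frac{2S}k+1\Big)+\frac2d\le0.02.$$
This probability is the expected fraction of $J$ that retires. By Markov's inequality, more than half of $J$ retires with probability at most $0.04$. Otherwise $|A|\ge|J|/2\ge k/4$ throughout. ∎

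## C Matching Data Structures: proof of Lemma 5.1

**Trapezoid kernel.** Sample $O(1/\eta^2)$ uniform indices, and store the corresponding points to within distance $\eta/(4d)$. An update overwrites a stored point when its index was sampled. By Chebyshev's inequality, the sampling error is at most $\eta/2$ with probability $0.9$. Rounding adds at most $\eta/2$.

**Epanechnikov kernel.** We combine the sketch of [AMS99] with multilevel sampling [Gil08]. Let $L=\lceil\log_2(10^4/\eta^2)\rceil$. Let $\zeta_1,\dots,\zeta_{2^L}\in\{\pm1\}^d$ be independent vectors, each with 4-wise independent uniform coordinates and an $O(\log d)$-bit seed. For the query $q$, put $f_{-1}=0$ and
$$f_j(x)=\Big(1-2^{-j}\sum_{l\le2^j}\langle\zeta_l,x-q\rangle^2\Big)_+\qquad(0\le j\le L).$$
Each squared inner product has mean $\|x-q\|^2$ and variance at most $2\|x-q\|^4\le32$. Hence
$$\mathbb E(f_j(x)-f(x,q))^2\le32\cdot2^{-j},\qquad\mathbb E(f_j(x)-f_{j-1}(x))^2\le192\cdot2^{-j}.$$

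At level $j$, sample $N_j=(L+1)2^{L-j}$ independent uniform indices. For each sampled index $i$, store $i$ and the numbers $\langle\zeta_l,x_i\rangle$ for $l\le2^j$. An update to $i$ recomputes these numbers. The answer is the sum over $j$ of the level-$j$ sample average of $f_j-f_{j-1}$.

Given the $\zeta_l$, the answer has mean $\frac1n\sum_if_L(x_i)$. Its mean squared error is therefore at most
$$32\cdot2^{-L}+\sum_{j=0}^L\frac{192}{2^jN_j}=224\cdot2^{-L}.$$
So the error exceeds $\eta/2$ with probability less than $0.1$.

We store $(L+1)^22^L$ inner products. Keeping $O(\log(d/\eta))$ bits of each changes the answer by at most $\eta/2$. Including seeds and indices, the space is $\widetilde O(1/\eta^2)$ bits. ∎
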